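# The Cost of Asymmetry in Modal Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagai and Ono showed that on a cyclic Kripke frame with $r$ worlds and a symmetric set of steps, the agenda of formulas $(\Box\Diamond)^j\Box p$ collapses to at most $r$ issues, and consistency can be checked efficiently. We ask how much of this survives when all their hypotheses are kept, except that a few steps lack their mirror image.

With one unmatched step, the worst-case number of issues is $2^{\Theta(r)}$. With two it is $2^{2^{\Theta(r)}}$, and further steps do not raise this order of growth. Each lower bound holds for a fixed step set as $r$ runs through an arithmetic progression.

When the frame is part of the input, one unmatched step makes consistency NP-complete. Unless P = NP, no polynomial-time algorithm then turns acceptance counts into a consistent outcome that respects unanimity, even for two individuals. If the exponents $j$ are written in binary, consistency lies in $\Sigma_2^p$ for one unmatched step and is PSPACE-complete for two.

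## 1 Introduction

When is a modal agenda simple enough to vote on? Majority voting on logically related propositions can produce an inconsistent outcome [10]. A procedure that avoids this, such as sequential majority voting [13], needs a manageable list of issues and a way to test consistency.

Nagai and Ono [11] obtained both for the formulas $(\Box\Diamond)^j\Box p$ on cyclic frames. In such a frame the worlds are the residues modulo $r$, and $w$ sees $w+a$ for each step $a$ in a set $A\subseteq[0,k]$. Suppose that $A$ is invariant under $a\mapsto k-a$. Their semantic reduction then identifies every agenda formula with $\Box p$ at some world. It underlies both their impossibility theorem for these frames and their efficient aggregation procedures.

We study how far the symmetry assumption can be relaxed. Call a step $a$ *unmatched* if $k-a\notin A$, and call the number of unmatched steps the *defect*. One might hope that a small defect only adds a few normal forms to the reduction. If $q$ formulas, evaluated at arbitrary worlds, were enough, there would be at most $qr$ issues.

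We show that exponentially many are needed at defect one, and doubly exponentially many at defect two. The table summarizes the results. All frames satisfy the remaining hypotheses of [11], and the second column gives the maximum over frames with at most $r$ worlds.

| Defect at most | Number of issues | Consistency, formulas written out | Consistency, binary exponents |
|---|---|---|---|
| $0$ (from [11]) | at most $r$ | in P | in P |
| $1$ | $2^{\Theta(r)}$ | NP-complete | NP-hard, in $\Sigma_2^p$ |
| any $\delta\ge2$ | $2^{2^{\Theta(r)}}$ | NP-complete | PSPACE-complete |

Our analysis treats modal depth as time. With one unmatched step, truth values are carried by tokens that travel in one direction and never merge. Their motion obeys a min-plus linear recurrence, which limits the possible periods. With two unmatched steps, tokens can circulate in short loops. These loops serve as clocks that give a direction to the symmetric steps, so the frame can compute.

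Hardness is known for propositional agendas [3, 7] and for modal formulas on arbitrary finite frames [2]. Translation-invariant games are also known to simulate computation [4, 6, 9]. Here only one or two steps may be asymmetric, and a hardness proof must control every valuation. Appendix A describes the ideas that we take from earlier work.

**Our contributions.**

1. **The growth of the agenda at defect one.** There are at most $2^{O(r)}$ issues, and an explicit set of nine steps gives $2^{\Omega(r)}$. (Theorem 1(1))
2. **Maximal growth at defect two.** A fixed step set of defect two gives $2^{2^{\Omega(r)}}$ issues along an arithmetic progression, matching the general bound $2^{2^{O(r)}}$. (Theorem 1(2))
3. **The complexity of consistency.** Seven judgments force any valuation to follow a prescribed computation. This yields the hardness results in the table, for which the step set is part of the input. (Theorem 2)
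4. **A limit on efficient aggregation.** Unless P = NP, consistent and unanimity-respecting aggregation from acceptance counts is impossible in polynomial time already at defect one. (Corollary 5.3)

Thus neither the collapse of the agenda nor, unless P = NP, the efficient consistency test of [11] extends to all frames of defect one.

## 2 Preliminaries

Subsection 2.1 specifies the frames. Subsection 2.2 specifies the agenda and the consistency problem.

### 2.1 Modal Logic

**Cyclic frames.** Write $\mathbb Z_r=\mathbb Z/r\mathbb Z$. Intervals consist of integers, which are read modulo $r$ when they denote worlds. The frame $(r,k,A)$ has worlds $\mathbb Z_r$, and $w$ sees $w+a$ for $a\in A$. This is Frame 2 of [11].

A valuation $V\subseteq\mathbb Z_r$ is the set of worlds where $p$ is true. The formula $\Box\Phi$ is true at $w$ if $\Phi$ is true throughout $w+A$, and $\Diamond\Phi$ is true at $w$ if $\Phi$ is true somewhere in $w+A$.

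**Admissibility and defect.** A frame is *admissible* if
$$\gcd(r,k)=1,\qquad 1\le k<r/3,\qquad \{0,k\}\subseteq A\subseteq[0,k].$$
Its *defect* is $|\{a\in A: k-a\notin A\}|$. The admissible frames of defect zero are exactly those of [11, Theorem 3(2)]. Deleting the unmatched steps from any admissible frame gives such a frame.

### 2.2 Judgment aggregation

**Agenda and issues.** Put $\Phi_j=(\Box\Diamond)^j\Box p$ and $\Gamma=\{\Phi_j,\neg\Phi_j\}_{j\ge0}$. The members of $\Gamma$ are *judgments*, and they are evaluated at world $0$. A set of judgments is *consistent* if some valuation makes all of them true. A *rational* individual accepts exactly the judgments that are true under some valuation.

Two formulas are *equivalent* if they have the same truth value at $0$ under every valuation. An *issue* is an equivalence class of the formulas $\Phi_j$. We write $\nu$ for the number of issues.

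**The consistency problem.** The input is an admissible frame and a finite subset of $\Gamma$, and the question is whether the subset is consistent. We give $r$ in unary, since the algorithms of [11] take time polynomial in $r$. The formulas are either written out or specified by their exponents in binary. At defect zero both versions are in P, by [11, Theorem 1 and Proposition 4.1].

## 3 A framework for asymmetric frames

This section provides two tools. The first turns the agenda into a dynamical system. The second confines that system to a chosen set of worlds. Proofs not given here are in Appendix B.

### 3.1 Dynamics of modal operators

All our constructions have even $k$. For the upper bounds, which do not use coprimality, we may also assume that $k$ is even. Indeed, the even worlds of $(2r,2k,2A)$ form a copy of $(r,k,A)$, so doubling preserves the defect, the issues and consistency.

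Write $k=2K$ and center the steps by putting $C=A-K$. A step $c\in C$ is now unmatched exactly when $-c\notin C$. Say that $x$ *blocks* $w$ if $x-w\in C$, and define
$$T(X)=\{w\in\mathbb Z_r:\text{no }x\in X\text{ blocks }w\}.$$
As operations on truth sets, $\Box V=T(\mathbb Z_r\setminus V)-K$ and $\Box\Diamond V=T^2(V)-k$.

The *trajectory* of $V$ is given by $X_{-1}=(\mathbb Z_r\setminus V)-K$ and $X_{t+1}=T(X_t)$. Every subset of $\mathbb Z_r$ occurs as $X_{-1}$. The truth set of $\Phi_j$ is $X_{2j}-jk$, so
$$\Phi_j\text{ is true at }0\iff jk\in X_{2j}.\tag{1}$$
We say that $\Phi_j$ *observes* the world $jk$ at time $2j$, and that a world is *on* at time $t$ if it lies in $X_t$. In an admissible frame, any $r$ consecutive formulas observe each world exactly once.

**Lemma 3.1.** *Let $Q$ be the least common multiple of the lengths of the periodic orbits of $T$. Then $Q/(2r)\le\nu\le2^r+rQ$.*

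The next lemma is what remains of the semantic reduction without symmetry.

**Lemma 3.2.** *Let $w\in X_t$. Then $w\in X_{t+2}$ if and only if $w+c\notin X_{t+1}$ for every unmatched $c\in C$.*

*Proof.* If $b\in C$ is matched, then $w$ blocks $w+b$, so $w+b\notin X_{t+1}$. Only the unmatched steps can therefore lead to a blocker of $w$ in $X_{t+1}$. ∎

### 3.2 Gadgets and pegs

**Definition 3.3.** A *gadget* is a pair $(N,E)$ of sets of integers, with $N\subseteq[-L,L]$ for a given positive integer $L$, and $E\subseteq(N-N)\setminus\{0\}$. A *run* is a sequence of subsets of $N$ satisfying
$$Z_{t+1}=\{w\in N:(w+E)\cap Z_t=\varnothing\}.$$
A step $e\in E$ is *unmatched* if $-e\notin E$.

To lay out $m$ objects in a gadget, we use the *standard positions*
$$g_i=100(i+2mi^2),\qquad 1\le i\le m.$$
A nonzero difference $g_i-g_j$ determines the pair $(i,j)$. Dividing by $100$ and reducing modulo $2m$ gives $i-j$. We then recover $i^2-j^2$, and hence $i+j$.

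The worlds outside $N$ will be switched off by a few distant worlds that stay on. We call integers $\sigma_1,\dots,\sigma_q$ *pegs* if $|\sigma_1|\ge10L$ and $|\sigma_{i+1}|\ge10|\sigma_i|$ for all $i<q$.

**Lemma 3.4.** *Let $Y$ consist of $N$ and the pegs, and put $D=Y-Y$.*

1. *If $y\in\mathbb Z$ and $y-s\in D$ for three distinct pegs $s$, then $y\in Y$.*
2. *Let $s\ne s'$ be pegs and $|z|\le L$. If $s-s'+z=u-v$ with $u,v\in Y$, then $u=s$, $v=s'$ and $z=0$.*

## 4 The number of issues with one and two unmatched steps

We now determine how fast the agenda can grow.

**Theorem 1.** *The following statements hold for admissible frames.*

1. *At defect one, $\nu\le2^{O(r)}$. The step set*
$$A=\{0,3,4,5,8,9,10,11,14\},\qquad k=14,$$
*has defect one and gives $\nu\ge2^{\Omega(r)}$ for all large $r$ coprime to $14$.*
2. *At any defect, $\nu\le2^{2^{O(r)}}$. There are fixed $k$ and $A$ of defect two, and an infinite arithmetic progression of values of $r$, for which the frame is admissible and $\nu\ge2^{2^{\Omega(r)}}$.*

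*The constants in the upper bounds are absolute.*

By Lemma 3.1, it suffices to estimate $Q$. Proofs not given in this section are in Appendix C.

### 4.1 One unmatched step

Let $c$ be the only unmatched step in $C$. An *event* is a pair $(w,t)$ with $w\in X_t$. By Lemma 3.2, for each event $(w,t)$ exactly one of $(w+c,t+1)$ and $(w,t+2)$ is an event. We call it the *successor* of $(w,t)$, and speak of a *move* or a *wait* at time $t$, respectively.

No event $(w,t)$ has two predecessors, because $w\in X_{t-2}$ implies $w-c\notin X_{t-1}$. The events therefore split into chains, which we call *tokens*. A token may be born, but it never ends. Every token born by time $t$ has its own event at time $t$ or $t+1$. Hence a trajectory has at most $2r$ tokens in total.

The position of token $i$ at time $t$ is the world of its most recent event. Write this position as $w_i+z_i(t)c$, where the integer $z_i$ increases by one at each move and is otherwise constant. Choose $w_i$ and $z_i$ so that $z_i(t)\equiv t\pmod 2$ at one event. Then the token has an event at time $t$ exactly when $z_i(t)\equiv t\pmod2$. In that case we call it *active*.

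Put
$$B_{ij}=\{m\in2\mathbb Z:\ w_j-w_i-(m+1)c\in C\pmod r\}.$$
This set is invariant under adding $2r$. By the definition of $T$,
$$\text{an active token }i\text{ waits at time }t\iff z_i(t)-z_j(t)\in B_{ij}\text{ for some token }j.\tag{2}$$

The key point is that the difference $z_i-z_j$ can never cross an element of $B_{ij}$. Each pair of tokens therefore contributes a single fixed constraint.

**Lemma 4.1.** *Let $I$ be a time interval in which no token is born, except possibly at its first time. Fix $t_0\in I$. For the tokens present during $I$, let $m_{ij}$ be the least element of $B_{ij}$ that is at least $z_i(t_0)-z_j(t_0)$, with $m_{ij}=\infty$ if $B_{ij}$ is empty. Then $m_{ij}$ does not depend on $t_0$, and for $t,t+2\in I$,*
$$z_i(t+2)=\min\Big\{z_i(t+1)+1,\ \min_j\big(z_j(t)+m_{ij}\big)\Big\}.\tag{3}$$

**Proposition 4.2.** *At defect one, the length of every periodic orbit of $T$ divides $4r\cdot\operatorname{lcm}(1,\dots,2r)$.*

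For the lower bound we use a traffic jam in which one car moves at a time.

**Proposition 4.3.** *Let $C=\{1,\pm2,\pm3,\pm4,\pm7\}$ and $r=5n+3b+1$, where $n\ge3$ and $1\le b<n$. Then $T$ has a periodic orbit whose length is divisible by $n$.*

*Proof.* Place $n$ cars around $\mathbb Z_r$. Give $b$ consecutive cars the *nominal gap* $8$, and give the others the nominal gap $5$. The distance from each car to the next is its nominal gap, except for one *loose* car, at $z$, whose distance is larger by one. Let $X$ be the set of positions.

A car at $x$ blocks $x-1$, $x\pm2$, $x\pm3$, $x\pm4$ and $x\pm7$. No car is blocked, since the distances between cars are $5,6,8,9$ or at least $10$. Consecutive cars at $x$ and $x+g$ together block all of $[x+2,x+g-1]$, because $g\le9$.

If $x\ne z$, then $x+1$ is at distance $4$ or $7$ from the next car, so it is blocked too. The world $z+1$ is not blocked by $z$. It is at distance $5$ or $8$ from the next car, and $6$ or $9$ from the car before $z$. Hence it is not blocked at all, and the only car that it blocks is $z$. Therefore
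$$T(X)=X\cup\{z+1\},\qquad T^2(X)=(X\setminus\{z\})\cup\{z+1\}.$$

The set $T^2(X)$ has the same form as $X$, with the preceding car now loose. Thus $T^{2n}(X)=X+1$, and $X$ is periodic. The sizes of the sets alternate, so the period is an even number $2s$.

The set of positions determines the place of the loose car in the cyclic word of nominal gaps. This word has no rotational symmetry, so $T^{2s}(X)=X$ implies $n\mid s$. ∎

### 4.2 Two unmatched steps

A *NOR network* has finitely many nodes, each with a set of input nodes. In a run, a node is on at time $t+1$ exactly when none of its inputs is on at time $t$.

**Cellular automata as networks.** Consider a cellular automaton with finite state set $\Xi$, local rule $f:\Xi^3\to\Xi$ and cells $\mathbb Z_n$. We also write $f$ for its global map.

Take a node $(i,s)$ for each cell $i$ and each triple $s=(s_{-1},s_0,s_1)\in\Xi^3$. Its inputs are the nodes $(i+d,s')$ with $d\in\{-1,0,1\}$ and $f(s')\ne s_d$. Encode a configuration $\xi$ by switching on exactly the nodes $(i,(\xi_{i-1},\xi_i,\xi_{i+1}))$. One step later, $(i,s)$ is on exactly when $f(\xi)_{i+d}=s_d$ for all $d$. So the network then encodes $f(\xi)$.

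**Networks as gadgets.** Consider the two cyclic sequences
$$\Omega^+=(3,6,9,12,15,18,13,8),$$
$$\Omega^-=(-5,-10,-15,-20,-17,-14,-11,-8).$$
Within $\{0\}\cup\Omega^+$, the steps $3$ and $-5$ lead from $0$ only to the first entry, and from each entry only to the cyclically next one. The same holds within $\{0\}\cup\Omega^-$.

Let $H$ be a NOR network. For each node $u$ and each phase $h\in\mathbb Z_8$, place a *port* at a standard position $g_{u,h}$. Attach to it the *clock* $g_{u,h}+\Omega^+$ if $h$ is even, and $g_{u,h}+\Omega^-$ if $h$ is odd. Let $N$ consist of all ports and clocks, and put
$$E=\{3,-5\}\cup\{\pm(g_{v,h-1}-g_{u,h}): v\text{ is an input of }u,\ h\in\mathbb Z_8\}.$$
The unmatched steps are $3$ and $-5$.

Write $\rho_0,\dots,\rho_7$ for the worlds of a clock of phase $h$, in the order listed. Let $\phi(t)=0$ if $t\equiv h-1\pmod 8$, and $\phi(t)=1$ otherwise. The clock is *correct* at time $t$ if each $\rho_m$ is on exactly when $\phi(t+m)+m$ is odd.

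**Lemma 4.4.** *This gadget has the following properties.*

1. *In any run, the state of each clock repeats after $8$ steps, and a correct clock remains correct.*
2. *If all clocks are correct at time $t_0$, then the sets $\zeta_t=\{u:g_{u,t\bmod8}\in Z_t\}$, for $t>t_0$, form a run of $H$.*
3. *Every run $(\zeta_t)$ of $H$ lifts to a run of the gadget. At time $t$ the clocks are correct, and the ports that are on are the $g_{u,t\bmod 8}$ with $u\in\zeta_t$.*

Repeating one gadget and three pegs around the cycle gives a step set that does not depend on the number of cells.

**Proposition 4.5.** *For every local rule $f$, there are $M$, an even $k$ and a step set $A$ with the following property. For every $n>1$ with $n\equiv1\pmod k$, the frame $(nM,k,A)$ is admissible and has defect two, and there is an injection $\iota$ from $\Xi^n$ to sets of worlds such that $T^8\circ\iota=\iota\circ f^8$.*

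*Proof of Theorem 1.* We use Chebyshev's estimates [8, Chapter XXII]: both $\operatorname{lcm}(1,\dots,x)$ and the product of the primes up to $x$ are $2^{\Theta(x)}$.

1. The upper bound follows from Lemma 3.1 and Proposition 4.2.

   The stated set $A$ is $C+7$ for the set $C$ of Proposition 4.3. For large $r$, that proposition applies to every $n\equiv2(r-1)\pmod3$ with $(r-1)/8<n<(r-1)/5$. These values form a progression with difference $3$ and at least $(r-1)/40-1$ terms. Every prime other than $3$ up to that number divides one of the terms, and hence divides $Q$. So $\nu\ge Q/(2r)\ge2^{\Omega(r)}$.

2. The lengths of the periodic orbits sum to at most $2^r$, so their product is at most $2^{2^r}$. Lemma 3.1 gives the upper bound.

   For the lower bound, use the following automaton. Each cell stores one bit of a number $m$ and one bit of a counter $x$, where $0\le x<m<2^n$. Cell $0$ is marked and holds the least significant bits. A single finite-state head advances one cell per step. On one lap it increments $x$ and compares the result with $m$. On the next lap it resets $x$ to zero if they were equal.

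   Thus $2n$ steps replace $x$ by $x+1\bmod m$, and $8n$ steps replace it by $x+4\bmod m$. By Proposition 4.5, $T^{8n}$ has an orbit of length exactly $m$ for every odd $m<2^n$. Each such $m$ therefore divides $Q$, so $Q\ge2^{\Omega(2^n)}$. Since $n=r/M$, Lemma 3.1 completes the proof. ∎

## 5 Hardness of consistency checking and aggregation

A group might avoid a large agenda by voting on a short list of formulas. This section shows that the resulting problem is still hard.

**Theorem 2.** *The consistency problem for admissible frames, with the frame given as part of the input, has the following complexity.*

1. *With formulas written out, it is in NP, and it is NP-complete at defect one.*
2. *With binary exponents, it is in $\Sigma_2^p$ at defect one.*
3. *With binary exponents, it is in PSPACE, and it is PSPACE-complete at defect two.*

### 5.1 Forcing a valuation to run a gadget

In Section 4 we could choose the valuation. A reduction must also exclude unintended valuations, although by (1) the judgments observe only one world at each even time. The next proposition does this. It is proved in Appendix D.

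**Proposition 5.1.** *Let $(N,E)$ be a gadget with $L\ge50$, whose unmatched steps are odd and have absolute value at most $5$. There is an admissible frame with $k$ even and $r=O(L)$ whose unmatched centered steps are those of $E$. For each $J\ge4r$, there is a set $G_J$ of seven judgments, with exponents at most $J+r$, such that the following hold.*

1. *For every valuation satisfying $G_J$, the sets $X_t\cap N$ with $6r<t\le2J$ form a run of the gadget.*
2. *For every run $(Z_t)_{t\ge-1}$ of the gadget, some valuation satisfies $G_J$ and has $X_t\cap N=Z_t$ for all $t$.*

*The frame and the exponents can be computed in time polynomial in $L$ and $\log J$.*

### 5.2 Arbitrary constraints from one unmatched step

Once suitable judgments are agreed on, a list of further formulas can be subject to any Boolean constraint.

**Proposition 5.2.** *Given a CNF formula $\psi(x_1,\dots,x_m)$, one can construct in polynomial time an admissible frame of defect one, a set $\Delta\subseteq\Gamma$ and formulas $\Psi_1,\dots,\Psi_m\in\Gamma$, all written out, such that for every $\alpha\in\{0,1\}^m$,*
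$$\Delta\cup\{\Psi_i:\alpha_i=1\}\cup\{\neg\Psi_i:\alpha_i=0\}\text{ is consistent}\iff\alpha\text{ satisfies }\psi.$$

*Proof.* We may assume that the clauses are nonempty and include $x_i\vee\bar x_i$ for every $i$. Assign standard positions to two worlds $\ell,\ell^*$ for each literal, one world $e_i$ for each variable, and one world $\gamma$ for each clause. We identify these worlds with their positions. Add the worlds $\gamma^*=\gamma+1$.

Let $E$ consist of $1$ and the steps
$$\pm(\ell^*-\ell),\qquad \pm(\ell^*-e_i)\ \text{ for }\ell\in\{x_i,\bar x_i\},\qquad\pm(\gamma^*-\ell)\ \text{ for }\ell\in\gamma.$$
Only $1$ is unmatched, and it leads only from each $\gamma$ to $\gamma^*$. Every other step joins only the pair that defines it. This follows by reducing modulo $100$ and using the uniqueness of differences.

Every step joins a starred world to an unstarred one. Using the same letters for the states of the unstarred worlds, two time steps act by
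$$\gamma\leftarrow\bigvee_{\ell\in\gamma}\ell,\qquad
e_i\leftarrow e_i\vee(x_i\wedge\bar x_i),\qquad
\ell\leftarrow(\ell\vee e_i)\wedge\bigwedge_{\gamma\ni\ell}\ \bigvee_{\ell'\in\gamma}\ell',\tag{4}$$
where $\ell\in\{x_i,\bar x_i\}$ in the last rule. Here $x_i$ and $\bar x_i$ are independent bits. Under (4), $e_i$ never switches off. While it is off, $x_i$ and $\bar x_i$ do not change.

Apply Proposition 5.1 with $J=6r$. Let $\Delta$ consist of:

- the judgments in $G_J$;
- the $\Phi_j$ with $j\in[4r,5r)$ that observe a clause world $\gamma$;
- the $\neg\Phi_j$ with $j\in[5r,6r)$ for which $\Phi_j$ observes some $e_i$.

Let $\Psi_i$ be the $\Phi_j$ with $j\in[4r,5r)$ that observes $x_i$.

Suppose that a valuation satisfies $\Delta$. Then every $e_i$ is off at all even times in $(6r,10r]$. At these times the literals are constant, and no two complementary literals are both on. Every clause is observed to be on, so it contains a literal that is on. The literals therefore form a satisfying assignment, and the $\Psi_i$ report it.

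Conversely, take a satisfying assignment, with all $\gamma$ on and all $e_i$ off. This state is fixed by (4). Start a run in it at time $-2$, with arbitrary starred worlds, and apply Proposition 5.1(2). ∎

**Corollary 5.3.** *Unless P = NP, no polynomial-time algorithm solves the following task. The input is an admissible frame of defect one, a written-out list of formulas $\Phi_j$, and their acceptance counts among two rational individuals. The output must accept or reject every listed formula, be consistent, and preserve every unanimous verdict.*

*Proof.* Not-all-equal satisfiability is NP-complete [15]. Write an instance as a CNF formula $\psi$. Its satisfying assignments are closed under complementation.

Apply Proposition 5.2. List the formulas occurring in $\Delta$, with count $2$ or $0$ according to their sign, and list the $\Psi_i$ with count $1$. If $\psi$ is satisfiable, these counts come from two individuals holding complementary assignments. Any correct output then gives a satisfying assignment. We can thus decide satisfiability by running the algorithm up to its time bound and testing its output. ∎

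Sequential majority voting solves this task if the unanimous formulas are considered first. At defect zero it runs in polynomial time [11, Section 5].

### 5.3 Proof of Theorem 2

**Part 1.** A valuation is a certificate that can be checked in polynomial time. Hardness follows from Proposition 5.2, since $\Delta$ is consistent exactly when $\psi$ is satisfiable.

**Part 2.** Let $J$ be the largest exponent. The births of tokens divide $[-1,2J]$ into at most $2r+1$ intervals to which Lemma 4.1 applies. For each interval, guess its endpoints, the numbers $w_i$ and $m_{ij}$, and the values $z_i$ at its first two times. These data have polynomial length, since we may normalize each $z_i$ to start the interval at $0$ or $1$.

Recurrence (3) multiplies the vector $(z(t+1),z(t))$ by a fixed min-plus matrix. By repeated squaring, the guess therefore determines a candidate set $\widetilde X_t$ in polynomial time for any given $t$.

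Check the judgments by (1), and check universally that $\widetilde X_{t+1}=T(\widetilde X_t)$ for all $t\in[-1,2J)$. Any guess that passes describes a trajectory satisfying the judgments. By Lemma 4.1, every such trajectory has a guess that passes.

**Part 3.** For membership, try every valuation and iterate $T$ using a binary counter.

For hardness, fix a deterministic polynomial-space machine that decides a PSPACE-complete language and keeps a copy of its input. Modify it so that after accepting it restores its initial configuration. After rejecting, it produces a state $\bot$ that spreads to neighboring cells. An input then gives a configuration $\xi\in\Xi^n$ of a cellular automaton, with $n$ polynomial in the input length, such that:

- for an accepted input, $\xi$ is periodic and $\bot$ never appears;
- for a rejected input, every cell holds $\bot$ from time $\theta=|\Xi|^n$ onward.

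Take the NOR network of this automaton. Let $\zeta^*$ encode $\xi$, and let $u$ be the node $(0,(\bot,\bot,\bot))$. Add a node $b$ whose inputs are the original nodes outside $\zeta^*$. The node $b$ is not an input of any node.

Apply Proposition 5.1 to the gadget of Lemma 4.4, with $J=\theta+16r$. Add the following judgments to $G_J$.

- For every $j\in[4r,8r)$ such that $\Phi_j$ observes a clock world, add whichever of $\Phi_j$ and $\neg\Phi_j$ agrees with a correct clock.
- Add $\Phi_{j_1}$, where $j_1\in[8r,12r)$ is divisible by $4$ and $j_1k\equiv g_{b,0}$.
- Add $\neg\Phi_{j_2}$, where $j_2\in[\theta+12r,\theta+16r)$ is divisible by $4$ and $j_2k\equiv g_{u,0}$.

The indices $j_1$ and $j_2$ exist because $r$ is odd.

Suppose that the input is accepted. Shift the periodic run in time so that it equals $\zeta^*$ at time $2j_1-1$. Then $b$ is on at time $2j_1$, and $u$ is never on. Lemma 4.4(3) and Proposition 5.1(2) give a valuation satisfying all the judgments.

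Conversely, suppose that a valuation satisfies them. Each clock world is observed at four indices spaced $r$ apart, hence at all four even times modulo $8$. By Lemma 4.4(1), every clock is correct at time $8r$. So $(\zeta_t)$ is a run of the network for $8r<t\le2J$.

Since $b\in\zeta_{2j_1}$, the original nodes of $\zeta_{2j_1-1}$ form a subset of $\zeta^*$. Each NOR step reverses inclusions. The number $2(j_2-j_1)+1$ is odd and exceeds $\theta$, so $\zeta_{2j_2}$ contains the encoding of the configuration reached from $\xi$ after that many steps. For a rejected input this encoding contains $u$, which contradicts $\neg\Phi_{j_2}$. ∎

## 6 Concluding Remarks

The worst-case size of the agenda passes through three regimes as symmetry is lost: linear, exponential and doubly exponential. The last is reached with only two unmatched steps. Worst-case hardness of consistency checking appears with the first, so the symmetry assumption of [11] cannot be replaced by a positive bound on the defect.

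Two questions remain. We have not located the problem with binary exponents and defect one more precisely than between NP and $\Sigma_2^p$. Also, Theorem 1 uses fixed step sets, whereas Theorem 2 does not. We do not know whether consistency is hard for a single fixed step set.

## Appendices

Appendix A discusses earlier work. Appendices B–D contain the remaining proofs.

### A Additional background and related work

**Complexity of judgments and frames.** Endriss, Grandi and Porello [3] studied the complexity of judgment aggregation, and de Haan [7] examined restricted constraint languages, including Horn formulas. In these works the constraints are supplied as formulas. In [11] they arise from the frame, and symmetry makes them Horn. Proposition 5.2 shows that one unmatched step can produce arbitrary constraints.

Van Benthem, ten Cate and Yang [2, Theorem 5.11] proved that validity of $\Box\Diamond p\to\Diamond\Box p$ on a given finite frame is coNP-complete. Their frames are unrestricted. Those of Theorem 2(1) are cyclic and differ by one step from a tractable frame.

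**Symmetric networks and clocks.** Goles and Olivos [5] proved that symmetric threshold networks have periods at most two. This covers the map $T$ at defect zero. The idea that periodic update schedules can restore computational power to symmetric networks is developed by Ríos-Wilson and Theyssier [14]. We use that idea in Lemma 4.4, where the clocks themselves must be built from two translation-invariant steps.

**Translation-invariant games.** The losing positions of an impartial game obey a NOR recurrence. Fink [4] and Larsson and Wästlund [9] used this to simulate cellular automata by games on lattices. Gurvich and Vyalyi [6] derived hardness results from such simulations. Our placement of gates, and the suppression of unused positions, are in the spirit of these constructions. There the move sets need not be nearly symmetric, and the boundary conditions determine a single evolution.

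**Min-plus dynamics.** Recurrence (3) has the form of Newell's car-following rule [12]. The proof of Proposition 4.2 is a version of the standard critical-cycle argument of min-plus algebra [1]. What Lemma 4.1 adds is that every trajectory at defect one obeys such a recurrence between births.

### B Proofs omitted from Section 3

*Proof of Lemma 3.1.* For $j\ge2^r$, the set $X_{2j}$ is periodic. By (1), $\Phi_j$ and $\Phi_{j+rQ}$ are then equivalent, which gives the upper bound.

For the lower bound, choose $0\le i<j\le\nu$ with $\Phi_i$ equivalent to $\Phi_j$. By translating valuations, we see that the two formulas agree at every world. Thus $X_{2j}=X_{2i}+(j-i)k$ for every valuation.

Every periodic set $X$ occurs as $X_{2i}$ for some valuation, and $T$ commutes with translations. Hence $T^{2r(j-i)}(X)=X$. So $Q$ divides $2r(j-i)$, and $Q\le2r\nu$. ∎

*Proof of Lemma 3.4.* Consider a combination $\sum e_i\sigma_i$ with integers $|e_i|\le4$, not all zero. If $h$ is the largest index with $e_h\ne0$, the combination has absolute value at least $(1-4/9)|\sigma_h|>5L$. In each equation below, the terms that are not pegs contribute at most $4L$ in total. We may therefore compare the coefficients of the pegs on the two sides.

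1. Write $y=s_i+u_i-v_i$ for $i=1,2,3$, with distinct pegs $s_i$ and $u_i,v_i\in Y$. If some $v_i=s_i$, then $y=u_i\in Y$. Otherwise the common coefficient vector is positive at all three pegs $s_i$. This is impossible, because $s_1+u_1-v_1$ has at most two positive coefficients.
2. Comparing coefficients gives $u=s$ and $v=s'$, and hence $z=0$. ∎

### C Proofs omitted from Section 4

*Proof of Lemma 4.1.* Fix $i,j$ and put $d(t)=z_i(t)-z_j(t)$. This changes by at most one per time step. We claim that for each $m\in B_{ij}$, the truth of $d(t)\le m$ is constant on $I$.

A change from $m$ to $m+1$ would require $i$ to move while $d(t)=m$, contrary to (2).

A change from $m+1$ to $m$ would require $j$ to move at time $t$. Then $j$ is active, and $i$ is inactive because $d(t)$ is odd. Let $x$ and $w$ be the positions of $j$ and $i$ at time $t$. We have $x\in X_t$ and $w\in X_{t+1}$. But $x-w=w_j-w_i-(m+1)c\in C$, so $x$ blocks $w$, a contradiction.

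The claim shows that $m_{ij}$ is independent of $t_0$. Thus $d(t)\le m_{ij}$ throughout $I$, and an active token $i$ waits exactly when equality holds for some $j$.

Next we show that $z_i(t+2)\le z_j(t)+m_{ij}$. This is clear if $d(t)\le m_{ij}-2$. Two cases remain.

- Suppose that $d(t)=m_{ij}$. If both tokens are active, then $i$ waits at time $t$. Otherwise both are inactive, and $i$ waits at time $t+1$. In either case $z_i(t+2)=z_i(t)$.
- Suppose that $d(t)=m_{ij}-1$. If $i$ moves at time $t$, then $j$ is inactive. So $d(t+1)=m_{ij}$, and $i$ waits at time $t+1$. Hence $i$ moves at most once in the two steps.

Since also $z_i(t+2)\le z_i(t+1)+1$, the left side of (3) is at most the right side.

If $i$ moves at time $t+1$, the first term attains equality. Otherwise $i$ waits at some time $s\in\{t,t+1\}$. For a suitable $j$ we then have
$$z_i(t+2)=z_i(s)=z_j(s)+m_{ij}\ge z_j(t)+m_{ij}.\qquad∎$$

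*Proof of Proposition 4.2.* Extend a periodic orbit to all times $t\in\mathbb Z$. Modulo its period, the successor map is an injection of a finite set, and hence a permutation. So there are no births, and the pattern of moves of each token is periodic.

Write $z_i(t)=\lambda_it+y_i(t)$ with $y_i$ periodic. If $m_{ij}$ is finite, Lemma 4.1 gives $m_{ij}-2r<z_i(t)-z_j(t)\le m_{ij}$ for all $t$. Hence $\lambda_i=\lambda_j$.

Form a digraph on the tokens. Give each $i$ a loop of duration $1$ and weight $1-\lambda_i$. For each finite $m_{ij}$, add an arc $i\to j$ of duration $2$ and weight $m_{ij}-2\lambda_i$. By (3), every walk from $i$ to $j$ of duration $\tau$ and weight $\omega$ satisfies
$$y_i(t)\le y_j(t-\tau)+\omega.\tag{5}$$
In particular, the weights of all walks have a common lower bound, and no cycle has negative weight.

Fix $i$ and $t$. Following minimizing terms of (3) backward in time gives an infinite walk whose prefixes all satisfy (5) with equality. Their weights are therefore bounded.

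Split this walk into blocks of $2r$ arcs. Each block contains a simple cycle as a consecutive subwalk. Deleting these cycles from a prefix leaves a walk, whose weight is bounded below. There are finitely many simple cycles, so if all the chosen cycles had positive weight, the prefix weights would be unbounded. Hence one of them has weight zero.

Put $\Lambda=\operatorname{lcm}(1,\dots,2r)$. This cycle has duration $1$ or $2\ell$ with $\ell\le2r$, so its duration divides $2\Lambda$. By repeating it, we can lengthen a prefix by duration $2\Lambda$ without changing its weight or its endpoint. Then (5) gives $y_i(t+2\Lambda)\le y_i(t)$.

This holds for every $t$, and $y_i$ is periodic, so equality holds. Thus $z_i(t+2\Lambda)-z_i(t)$ is a constant integer. Over $4r\Lambda$ steps, each $z_i$ increases by a multiple of $2r$. This restores both the position and the activity of every token. ∎

*Proof of Lemma 4.4.* A clock lies within distance $20$ of its port, so the steps $3$ and $-5$ never join worlds belonging to different ports.

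Suppose that another step leads from $g+\omega$ to $g'+\omega'$, where $g,g'$ are ports and $\omega,\omega'$ are the offsets from them. Reduction modulo $100$ gives $\omega=\omega'$. By the uniqueness of differences, $g$ and $g'$ are the ports that define the step. Their phases have opposite parity, and $\Omega^+$ and $\Omega^-$ are disjoint, so $\omega=0$.

The blockers in $N$ are therefore exactly the following.

- A clock world $\rho_m$ is blocked only by $\rho_{m+1}$, with indices modulo $8$.
- The port $g_{u,h}$ is blocked by the world $\rho_0$ of its clock, by $g_{v,h-1}$ for each input $v$ of $u$, and by $g_{v,h+1}$ for each $v$ that has $u$ as an input.

Each time step rotates and complements a clock. This proves statement 1.

If the clocks are correct from time $t_0$ onward, a port of phase $h$ is off at every time $t>t_0$ with $t\not\equiv h\pmod 8$. Let $t>t_0$ and $h\equiv t+1$. At time $t$, the world $\rho_0$ attached to $g_{u,h}$ is off, and so are all ports of phase $h+1$. Hence $g_{u,h}$ is on at time $t+1$ exactly when no input of $u$ lies in $\zeta_t$. This proves statement 2.

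The same calculation shows that the sets described in statement 3 form a run. ∎

*Proof of Proposition 4.5.* Place ports $g_{s,h}$, for $s\in\Xi^3$ and $h\in\mathbb Z_8$, at standard positions. Let $N\subseteq[-L,L]$ consist of these ports and their clocks. Put
$$S=\{10L,10^2L,10^3L\},\qquad Y=N\cup S,\qquad D=Y-Y,$$
$$M=10^4L+1,\qquad k=2K=3M+1.$$
Let $E$ consist of $3$, $-5$ and the steps
$$\pm(g_{s',h-1}-g_{s,h}+dM)\qquad\big(h\in\mathbb Z_8,\ d\in\{-1,0,1\},\ f(s')\ne s_d\big).$$
Define
$$C=\big([-K,K]\setminus(D+M\mathbb Z)\big)\cup E,\qquad A=C+K.$$

We have $E\subseteq[-K,K]$. Since $D\subseteq[-2000L,2000L]$ and $K\equiv5000L+1\pmod M$, both $K$ and $-K$ lie in $C$. The numbers $-3$ and $5$ lie in $D$ but not in $E$, so the unmatched steps are exactly $3$ and $-5$. For the stated $n$, the number $r=nM$ is coprime to $k$ and exceeds $3k$. The frame is therefore admissible.

Let a bar denote the addition of all multiples of $M$ in $\mathbb Z_r$. We claim that for every $Z\subseteq\bar N$,
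$$T(\bar S\cup Z)=\bar S\cup\{w\in\bar N:(w+E)\cap Z=\varnothing\}.\tag{6}$$

First let $y\notin\bar Y$, and suppose that $y-s\in D+M\mathbb Z$ for all $s\in S$. Then $y$ is congruent modulo $M$ to an element of each set $s+D$. These three elements lie in $[-3000L,3000L]$, so they coincide. Lemma 3.4(1) then gives $y\in\bar Y$, a contradiction. Hence some $s-y$ lies outside $D+M\mathbb Z$. It has a representative modulo $M$ in $[-K,K]$, so a world of $\bar S$ blocks $y$.

Next, only steps of $E$ can join two worlds of $\bar Y$. Each of them is congruent modulo $M$ to a nonzero integer of absolute value at most $2L$, so neither world lies in $\bar S$. This proves (6).

Let $g_{s,h}+iM$ be the port of phase $h$ for the node $(i,s)$ of the automaton's network. Reducing a step modulo $M$ and arguing as in Lemma 4.4 determines its endpoints within their cells. The summand $dM$ determines the difference between the cells. So the blockers in $\bar N$ are exactly those listed in that proof, and runs of the network lift in the same way.

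Let $\iota(\xi)$ consist of $\bar S$, the correct clock states at time $0$, and the ports of phase $0$ that encode $\xi$. This map is injective, and (6) gives $T^8(\iota(\xi))=\iota(f^8(\xi))$. ∎

### D Proof of Proposition 5.1

**The frame.** Take the six pegs
$$a_1=10L,\quad a_2=10^2L,\quad a_3=10^3L,\quad s_3=10^4L,\quad s_1=-10^5L,\quad s_2=10^6L+1.$$
Define $Y$ and $D$ as in Lemma 3.4. Put $S=\{s_1,s_2,s_3\}$ and $d=s_2-s_1$. Then $d$ is odd and $D\subseteq[-d,d]$.

Let $K$ be the least power of two that is at least $3d$, and set
$$k=2K,\qquad r=4k-d,\qquad C=\big([-K,K]\setminus D\big)\cup E\cup\{\pm(s_i-a_i):i=1,2,3\}.$$
The frame with $A=C+K$ is admissible, and its unmatched centered steps are those of $E$.

Put $I=[s_1-K,s_2+K]$. Differences within $I$ are smaller than $r-K$, so blocking within $I$ can be computed in $\mathbb Z$. We use three facts.

**(F1)** *Every blocker of a world of $Y$ lies in $I$. Within $Y$, the only blocking relations are those of the gadget and the mutual blocking of $s_i$ and $a_i$.*

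Steps outside $D$ join no two worlds of $Y$. Steps of $E$ are too short to involve a peg. The remaining steps are covered by Lemma 3.4(2).

**(F2)** *Every $y\in I\setminus(N\cup S)$ is blocked by a world of $S$.*

The world $a_i$ is blocked by $s_i$. If $y\in[s_1-d,s_2+d]\setminus Y$, then $y$ is within distance $2d\le K$ of all of $S$, and Lemma 3.4(1) applies. Every other $y$ is at a distance in $(d,K]$ from $s_1$ or $s_2$.

**(F3)** *If $s\ne s'$ are pegs and $0<|z-z'|\le L$, then $s+z$ and $s'+z'$ block each other.*

By Lemma 3.4(2), their difference lies in $[-K,K]\setminus D$.

**The judgments.** Choose $j_0\in[0,r)$ such that $\Phi_{j_0}$ observes $s_1$. Since $4k\equiv d\pmod r$, the formula $\Phi_{j_0+4}$ observes $s_2$. Let $G_J$ consist of:

- $\Phi_{j_0}$ and $\Phi_{j_0+4}$;
- the two $\Phi_j$ with $j\in[2r,3r)$ that observe $s_1$ and $s_3$;
- the three $\neg\Phi_j$ with $j\in(J,J+r]$ for which $\Phi_j$ observes $a_1$, $a_2$ or $a_3$.

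**Proof of statement 2.** Start with $X_{-1}=S\cup Z_{-1}$. By (F1), (F2) and induction, $X_t\cap I=S\cup Z_t$ for all $t$. All seven judgments hold.

**Proof of statement 1.** We first show that $s_2$ stays on at even times. Put $t_0=2j_0+8$, so that $s_1\in X_{t_0-8}$ and $s_2\in X_{t_0}$.

By Lemma 3.2, $w\in X_t$ implies that $w\in X_{t+2}$ or that $w+c\in X_{t+1}$ for an unmatched $c$. Applying this repeatedly from $s_1$ gives $s_1+z\in X_t$ for some $t\in\{t_0-1,t_0\}$ and $|z|\le40$. The unmatched steps are odd, so $z\equiv t\pmod2$.

If $t=t_0-1$, then $z\ne0$, and (F3) contradicts $s_2\in X_{t_0}$. So $t=t_0$ and $z$ is even. For every unmatched $c$, the numbers $z\pm c$ are odd and have absolute value at most $45$. By (F3), $s_1+z$ blocks $s_2+c$, and $s_2$ blocks $s_1+z+c$. Lemma 3.2 and induction show that $s_1+z$ and $s_2$ are on at every even time from $t_0$ onward.

Now let $u\ne s_2$ be any peg. By (F3), $s_2$ blocks $u+c$ for every unmatched $c$. So if $u$ is on at an even time $t\ge t_0$, it is on at all later even times. Since $t_0\le4r$, the remaining five judgments imply that:

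- $S\subseteq X_t$ for all even $t\ge6r$;
- $a_1,a_2,a_3\notin X_t$ for all even $t\in[6r,2J+2]$.

Finally, let $t\in(6r,2J+1]$ be odd. By (F2), $X_t\cap I\subseteq N\cup S$. Since $a_i\notin X_{t+1}$, some world of $X_t$ blocks $a_i$. By (F1), this world must be $s_i$.

Thus $S\subseteq X_t$ for all $t\in[6r,2J+2]$. By (F2), $X_t\cap I=S\cup(X_t\cap N)$ for $6r<t\le2J$. By (F1), the sets $X_t\cap N$ form a run of the gadget. ∎

## References

[1] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat. *Synchronization and Linearity.* Wiley, 1992.

[2] J. van Benthem, B. ten Cate and X. Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.

[3] U. Endriss, U. Grandi and D. Porello. Complexity of judgment aggregation. *Journal of Artificial Intelligence Research* 45, 2012.

[4] A. Fink. Lattice games without rational strategies. arXiv:1106.1883, 2011.

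[5] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30, 1980.

[6] V. Gurvich and M. Vyalyi. Computational hardness of multidimensional subtraction games. arXiv:2001.03962, 2020.

[7] R. de Haan. Hunting for tractable languages for judgment aggregation. arXiv:1808.03043, 2018.

[8] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers.* Sixth edition, Oxford University Press, 2008.

[9] U. Larsson and J. Wästlund. From heaps of matches to the limits of computability. arXiv:1202.0664, 2012.

[10] C. List and P. Pettit. Aggregating sets of judgments: An impossibility result. *Economics and Philosophy* 18, 2002.

[11] Y. Nagai and H. Ono. Arrow-type impossibility for genuinely modal judgments. arXiv:2605.23321, 2026.

[12] G. F. Newell. A simplified car-following theory: a lower order model. *Transportation Research Part B* 36, 2002.

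[13] B. Peleg and S. Zamir. Judgements aggregation by a sequential majority procedure. *Mathematical Social Sciences* 95, 2018.

[14] M. Ríos-Wilson and G. Theyssier. On symmetry versus asynchronism: at the edge of universality in automata networks. arXiv:2105.08356, 2021.

[15] T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of STOC*, 1978.
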